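\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Quadratic droop voltages that stay in a narrow band are globally attracting: convergence of lossy networks driven by time-varying angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a lossy network of quadratic droop controllers forgets its initial voltages. The angles, gains and references are given time-varying signals, and the shunts are inductive or absent. Let $\rho$ bound the $R/X$ ratios of the lines. Suppose that the relative angles are at most $\pi/3$, the references are at most $2V_0$, and one solution stays in a band $[V_0,(1+\eta)V_0]$ with $\eta\le\min\{1/4,1/(3\rho)\}$. We prove that this solution attracts every positive solution exponentially. The topology and size of the network, the positive gains, and the speed of the signals are arbitrary. The order $1/\rho$ is optimal, since $1/(3\rho)$ cannot be replaced by $9/\rho$. If $\eta\le\min\{1/4,1/(15\rho^2)\}$, no bound on the angles is needed. We then remove the band hypothesis and determine, for each network and angle bound, exactly which lower bounds on the gains ensure convergence for all signals. Below this threshold, periodic signals can sustain two different voltage regimes, even when the network is cooperative.
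\end{abstract}

\section{Introduction}\label{sec:int}

In a network supplied by inverters, the active power flows change continually, and so do the voltage angles. If the lines are lossy, the angles enter the reactive power at first order. The voltage controllers then have no equilibrium to settle at. The relevant stability question is whether the trajectory that they follow is stable, that is, whether the voltages return after a disturbance to the values they would have had without it.

The quadratic droop controller was proposed by Simpson-Porco, D\"orfler and Bullo \cite{SDB}, who analyzed its equilibria under decoupled power flow. Jafarian, Sandberg and Johansson \cite{JSJ} observed that, under the full AC power flow, a network of these controllers is a Lotka-Volterra system whose interaction matrix depends on the angles and has a negative definite symmetric part. They proved global stability for zero relative angles. For lossy lines with time-varying angles, gains and references they proved uniform ultimate boundedness, which leaves open whether different solutions approach each other.\\[1mm]
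{\bf Main contributions:} We answer this question in the setting of \cite{JSJ}, where the angles are an input to the voltage dynamics and the shunts are inductive or absent.

First, we show that a solution which stays in an explicit voltage band is globally exponentially attracting, however small the gains and however fast the signals are (Theorem~\ref{th:band}). For relative angles up to $60^\circ$ and references up to twice the lower edge of the band, a band of $\pm10\%$ suffices on every network with $R/X\le1.5$, and a band of $\pm5\%$ suffices if $R/X\le3$. The lines may have different ratios. A version for unrestricted angles is included. The proof rests on a new Lyapunov function which contains no line data, gains or angles.

Second, we find the exact gain threshold for convergence under all signals with a given angle bound, when no band is assumed (Theorem~\ref{th:gain}). Below the threshold, convergence can fail even with constant controllers, once one extra bus is attached to each bus by a lossless line (Corollary~\ref{cor:const}). In particular, cooperativity and stability of all frozen systems do not imply convergence.

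Third, we show by a ring of eight buses that, for angles up to $60^\circ$, the width of the band has the optimal order as $R/X\to\infty$ (Proposition~\ref{pr:ring}).

Other analyses of quadratic droop control without decoupling use Bregman storage functions \cite{DM} or passivity and dissipativity indices \cite{YLWS,RPCL}; small-signal conditions for general voltage droop are given in \cite{NDBH}. These works include the angle dynamics, which we do not, but they concern the stability of a steady state. In population dynamics, Volterra's function gives global stability of an equilibrium under the definiteness property above \cite{Goh}. This does not carry over to moving solutions, and periodic Lotka-Volterra systems are known to admit several periodic states \cite{dMS,LOT}. The standard criteria for time-varying systems of arbitrary dimension require diagonal dominance \cite{Gop,TA,GLKS}, which here means large gains. The sufficiency half of Theorem~\ref{th:gain} is this classical argument. Our contributions are its necessity for droop networks and Theorem~\ref{th:band}, which needs no dominance.

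Section~\ref{sec:pre} sets up the model. Section~\ref{sec:lyap} constructs the Lyapunov function. Sections~\ref{sec:band} and~\ref{sec:gain} treat voltages in a band and unrestricted voltages, respectively. Section~\ref{sec:ring} contains the ring example, and Section~\ref{sec:con} concludes.\\[1mm]
{\bf Notation}\\
A vector is positive if it belongs to ${\rm int}(\R^n_+)=(0,\infty)^n$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the vector of ones. For a symmetric matrix, $M\succeq0$ and $M\succ0$ denote positive semidefiniteness and definiteness. Relative angles are taken modulo $2\pi$ in $(-\pi,\pi]$.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Preliminaries}

The following notions refer to a time-varying system on ${\rm int}(\R^n_+)$, for $t\ge0$.

\begin{definition}[Convergence]
The system is convergent if $U(t)-V(t)\to0$ as $t\to\infty$ for any two positive solutions $U$ and $V$.
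\end{definition}

\begin{definition}[Global exponential attraction]
A positive solution $V$ is globally exponentially attracting if, for every compact $K\subset{\rm int}(\R^n_+)$, there are $C,\lambda>0$ such that every solution with $U(0)\in K$ satisfies
\[
\|U(t)-V(t)\|\le Ce^{-\lambda t}\|U(0)-V(0)\|,\qquad t\ge0 .
\]
\end{definition}

Such a solution is in particular Lyapunov stable. We also use the function
\[
\Phi(s)=s-\ln(1+s),\qquad s>-1 .
\]
It is nonnegative and tends to $+\infty$ at both ends of its domain. On each compact subset of its domain it lies between two positive multiples of $s^2$.

\subsection{Problem formulation}

The network is a connected graph with $n\ge2$ buses. A line $\{i,j\}$ has susceptance $B_{ij}<0$ and conductance $G_{ij}\ge0$; both are set to zero if there is no line. Its $R/X$ ratio is $G_{ij}/|B_{ij}|$, and $\rho$ denotes an upper bound for these ratios. As in the proof of \cite[Proposition~2]{JSJ}, we take
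\[
|B_i|=B_i^{sh}+\sum_{j\ne i}|B_{ij}|,\qquad B_i^{sh}\ge0,
\]
so the shunts are inductive or absent. With $\theta_{ij}=\theta_i-\theta_j$, the reactive power and the controller at bus $i$ are
\begin{align*}
Q_i&=|B_i|V_i^2-\sum_{j\neq i}V_iV_j\big(|B_{ij}|\cos\theta_{ij}+G_{ij}\sin\theta_{ij}\big),\\
\tau_i\dot V_i&=k_iV_i(V_i^*-V_i)-Q_i ,
\end{align*}
where $\tau_i>0$ is constant. The Lotka-Volterra form found in \cite{JSJ} is
\begin{equation}\label{eq:net}
\diag(\tau)\dot V=\diag(V)\big(\Psi(t)V+b(t)\big),
\end{equation}
with $b_i=k_iV_i^*$ and
\[
\Psi_{ii}=-(k_i+|B_i|),\qquad \Psi_{ij}=|B_{ij}|\cos\theta_{ij}+G_{ij}\sin\theta_{ij}\quad(i\ne j).
\]
The next assumption is in force throughout.

\begin{assumption}\label{as:sig}
The signals $\theta_i(t)$, $k_i(t)$ and $V_i^*(t)$ are continuous. The gains $k_i$ and references $V_i^*$ are bounded above and below by positive constants.
\end{assumption}

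The set ${\rm int}(\R^n_+)$ is invariant for \eqref{eq:net}. The conductances contribute a skew-symmetric matrix to $\Psi$, and the susceptances a negative semidefinite one. Hence
\begin{equation}\label{eq:mass}
\frac{d}{dt}\sum_i\tau_iV_i=V^T\Psi V+b^TV\le\sum_iV_i(b_i-k_iV_i),
\end{equation}
so positive solutions exist for all $t\ge0$ and are bounded. Our problem is to decide when they converge to each other.

\section{A Lyapunov function for moving voltages}\label{sec:lyap}

Let $V$ be a positive solution of \eqref{eq:net}. We compare it with a positive solution $U$ of
\begin{equation}\label{eq:pert}
\diag(\tau)\dot U=\diag(U)\big(\Psi(t)U+b(t)+d(t)\big),
\end{equation}
where $d$ is a continuous disturbance of the reactive currents. Put $u=U-V$ and $x_i=u_i/V_i>-1$. Then
\begin{equation}\label{eq:x}
\tau_i\dot x_i=(1+x_i)\big((\Psi u)_i+d_i\big).
\end{equation}

For $d=0$, Volterra's function $\sum_i\tau_iV_i\Phi(x_i)$ has derivative $u^T\Psi u+\sum_i\tau_i\dot V_i\Phi(x_i)$. The last sum has no sign, and small gains cannot absorb it. We use a different function. Suppose that $V_0\le V_i\le(1+\eta)V_0$ for all $i$, where $V_0>0$ is constant and $0\le\eta\le1/4$. Define
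\begin{equation}\label{eq:F}
\F=V_0\sum_i\tau_i\big[\Phi(x_i)+\Phi(\epsilon_ix_i)\big],\qquad \epsilon_i=\frac{V_i}{V_0}-1\in[0,\eta].
\end{equation}

Dividing $U,V,V^*,d$ and $\tau$ by $V_0$ preserves \eqref{eq:net} and \eqref{eq:pert}, and divides $\F$ by $V_0^2$. We therefore take $V_0=1$ in the rest of this section. Set
\begin{gather*}
\gamma_i=\frac1{V_i+\epsilon_iu_i}=\frac1{1-\epsilon_i^2+\epsilon_iU_i},\qquad z_i=\epsilon_i\gamma_iu_i,\\
p_i=u_i-(1-\epsilon_i)z_i,\qquad c_{ij}=p_iu_j+u_iz_iV_j .
\end{gather*}
Since $U_i>0$, we have $0<\gamma_i\le1/(1-\epsilon_i^2)\le16/15$. With $\zeta=16\eta/15\le4/15$, it follows that
\begin{equation}\label{eq:basic}
|z_i|\le\zeta|u_i|,\qquad 0\le u_iz_i\le\zeta u_i^2,\qquad |p_i|\le|u_i| .
\end{equation}
Writing $1-\epsilon_i=V_i-2\epsilon_i$ gives
\begin{equation}\label{eq:c}
c_{ij}=(u_i+2\epsilon_iz_i)u_j+z_i(u_iV_j-u_jV_i),\qquad\text{so}\quad c_{ii}\ge u_i^2 .
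\end{equation}

The derivative of $\F$ splits into one term for each bus and one for each line.

\begin{proposition}\label{pr:id}
Along \eqref{eq:net} and \eqref{eq:pert},
\begin{equation}\label{eq:id}
\dot\F=\sum_i\big[p_id_i+b_iu_iz_i-(k_i+B_i^{sh})c_{ii}\big]-\sum_{\text{lines }\{i,j\}}E_{ij},
\end{equation}
where
\[
E_{ij}=|B_{ij}|\big(c_{ii}+c_{jj}-(c_{ij}+c_{ji})\cos\theta_{ij}\big)-G_{ij}(c_{ij}-c_{ji})\sin\theta_{ij}.
\]
\end{proposition}

\begin{proof}
Let $y_i=\epsilon_ix_i=u_i-x_i$. Then $\Phi'(y_i)=y_i/(1+y_i)=z_i$ and $\dot y_i=\epsilon_i\dot x_i+x_i\dot V_i$. By \eqref{eq:net} and \eqref{eq:x}, the $i$th term of $\F$ has derivative
\[
\big[x_i+z_i(y_i+\epsilon_i)\big]\big((\Psi u)_i+d_i\big)+u_iz_i\big((\Psi V)_i+b_i\big).
\]
Because $z_iy_i=y_i-z_i$, the square bracket equals $p_i$. Thus
\[
\dot\F=\sum_{i,j}\Psi_{ij}c_{ij}+\sum_i(p_id_i+b_iu_iz_i).
\]
Inserting the entries of $\Psi$ gives \eqref{eq:id}.
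\end{proof}

The next inequality is the central step. It controls the lossy part of $E_{ij}$ by the lossless part, for all positive values of $U_i$ and $U_j$.

\begin{proposition}\label{pr:line}
Label the ends of a line by $1$ and $2$, and put
\[
H=c_{11}+c_{22},\quad D=H-c_{12}-c_{21},\quad S=H+c_{12}+c_{21},\quad A=c_{12}-c_{21}.
\]
If $\epsilon_1,\epsilon_2\in[0,\eta]$, $\eta\le1/4$ and $U_1,U_2>0$, then $H,D,S\ge0$ and
\begin{equation}\label{eq:line}
A^2\le12\,\eta^2HD,\qquad A^2\le15\,\eta\,SD .
\end{equation}
\end{proposition}

\begin{proof}
The claims are symmetric in the two labels, so assume $\gamma_1\le\gamma_2$. Put
\[
\gamma=\sqrt{\gamma_1\gamma_2},\qquad Z=u_1-u_2,\qquad Y=\frac{z_1-z_2}{\gamma},\qquad \Omega=u_1V_2-u_2V_1 .
\]

\emph{Step 1: a lower bound for $D$.} By \eqref{eq:c},
\begin{equation}\label{eq:D0}
D=Z^2+2Z(\epsilon_1z_1-\epsilon_2z_2)-\gamma Y\Omega .
\end{equation}
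Over a common denominator,
\[
z_1-z_2=\gamma^2(\epsilon_1u_1V_2-\epsilon_2u_2V_1)=\gamma^2(V_1V_2Z-\Omega).
\]
Hence $\Omega=V_1V_2Z-Y/\gamma$, and so $u_1(\epsilon_1-\epsilon_2)=V_1Z-\Omega=Y/\gamma-\epsilon_2V_1Z$. Consequently
\[
\epsilon_1z_1-\epsilon_2z_2=z_1(\epsilon_1-\epsilon_2)+\epsilon_2\gamma Y
=\epsilon_1\gamma_1\big(Y/\gamma-\epsilon_2V_1Z\big)+\epsilon_2\gamma Y .
\]
Substituting in \eqref{eq:D0} and using $\gamma_1/\gamma=\gamma/\gamma_2$, we obtain
\[
D=(1-2\epsilon_1\epsilon_2V_1\gamma_1)Z^2-qZY+Y^2,\qquad
q=\gamma\Big(V_1V_2-2\epsilon_2-\frac{2\epsilon_1}{\gamma_2}\Big).
\]
Since $V_1\gamma_1\le1/(1-\epsilon_1)\le4/3$, the coefficient of $Z^2$ is at least $5/6$.

We claim that $|q|\le1$. From $V_1V_2>2\epsilon_2$ and $\gamma\le\gamma_2$ we get $q\ge-2\epsilon_1\ge-1/2$. For the upper bound let $\bar\epsilon=\max\{\epsilon_1,\epsilon_2\}$. As $1/\gamma_2\ge1-\epsilon_2^2$, the bracket in $q$ is at most
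\[
1-\epsilon_1-\epsilon_2+\epsilon_1\epsilon_2(1+2\epsilon_2)\le1-\bar\epsilon .
\]
Also $\gamma\le1/(1-\bar\epsilon^2)$, so $q\le1$. Therefore
\begin{equation}\label{eq:D}
D\ge\tfrac56Z^2-|ZY|+Y^2\ge\tfrac15\big(|Z|+|Y|\big)^2 .
\end{equation}
The last inequality holds because $4\cdot\frac{19}{30}\cdot\frac45>(\frac75)^2$.

\emph{Step 2: the first inequality.} Let $\sigma=\epsilon_1u_2+\epsilon_2u_1$. The definition of $c_{ij}$ gives
\[
c_{12}=u_1u_2+z_1(\sigma+Z),\qquad c_{21}=u_1u_2+z_2(\sigma-Z).
\]
Thus $A=(z_1+z_2)Z+\gamma\sigma Y$. By \eqref{eq:D},
\begin{equation}\label{eq:A}
A^2\le5m^2D,\qquad m=\max\{|z_1+z_2|,\ \gamma|\sigma|\}.
\end{equation}
From \eqref{eq:basic} and $\gamma\eta\le\zeta$ we get $m\le\zeta(|u_1|+|u_2|)$. By \eqref{eq:c}, $H\ge u_1^2+u_2^2$, so $m^2\le2\zeta^2H$. Since $10\zeta^2\le12\eta^2$, the first inequality follows.

\emph{Step 3: the second inequality.} Put $X=|u_1+u_2|$ and $N=\sqrt{2(u_1z_1+u_2z_2)}$. Both $z_i^2$ and $(\gamma\epsilon_iu_i)^2$ are at most $\zeta u_iz_i$. Hence
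\[
|z_1|+|z_2|\le\sqrt\zeta\,N,\qquad \gamma\epsilon_1|u_1|+\gamma\epsilon_2|u_2|\le\sqrt\zeta\,N .
\]
As $\sigma=(\epsilon_1+\epsilon_2)(u_1+u_2)-\epsilon_1u_1-\epsilon_2u_2$, we find
\[
m^2\le\big(2\zeta X+\sqrt\zeta\,N\big)^2\le\zeta(1+4\zeta)(X^2+N^2)\le2.21\,\eta\,(X^2+N^2).
\]
On the other hand,
\begin{align*}
S&=(p_1+p_2)(u_1+u_2)+(u_1z_1+u_2z_2)(V_1+V_2)\\
&\ge X^2-\sqrt\zeta\,XN+N^2\ge0.74\,(X^2+N^2),
\end{align*}
because $\sqrt\zeta<0.52$. So $m^2\le3\eta S$, and \eqref{eq:A} finishes the proof.
\end{proof}

\section{Analysis: The case of voltages in a band}\label{sec:band}

We now assume that a single solution respects voltage limits. The solutions compared with it are only required to be positive.

\begin{assumption}\label{as:band}
There are constants $V_0>0$ and $\eta\in[0,1/4]$, and a solution $V$ of \eqref{eq:net}, such that
\[
V_0\le V_i(t)\le(1+\eta)V_0,\qquad V_i^*(t)\le2V_0
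\]
for all $i$ and $t\ge0$. In addition, at least one of the following holds:
\begin{itemize}
\item[(a)] $3\rho\eta\le1$, and $|\theta_{ij}(t)|\le\pi/3$ on every line at all times;
\item[(b)] $15\rho^2\eta\le1$, with no restriction on the angles.
\end{itemize}
\end{assumption}

\begin{theorem}\label{th:band}
Under Assumptions~\ref{as:sig} and~\ref{as:band}, the solution $V$ is globally exponentially attracting for \eqref{eq:net}. Moreover, every positive solution $U$ of \eqref{eq:pert} satisfies
\begin{equation}\label{eq:diss}
\dot\F\le-\frac25\sum_ik_i(U_i-V_i)^2+\sum_i|U_i-V_i|\,|d_i| ,
\end{equation}
and, for every $t_1\ge0$,
\begin{equation}\label{eq:L2}
\int_0^{t_1}\sum_ik_i(U_i-V_i)^2\,dt\le5\F(0)+\frac{25}4\int_0^{t_1}\sum_i\frac{d_i^2}{k_i}\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Normalize $V_0=1$. We first show that $E_{ij}\ge0$ for each line, using the notation of Proposition~\ref{pr:line} and $\theta=\theta_{ij}$. The factor multiplying $|B_{ij}|$ in $E_{ij}$ can be written in two ways:
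\[
J=(1-\cos\theta)H+\cos\theta\,D=\sin^2(\theta/2)\,S+\cos^2(\theta/2)\,D .
\]
It suffices to show that $J\ge\rho|A\sin\theta|$.

In case (a) we have $\cos\theta\ge1/2$, and hence $(1-\cos\theta)\cos\theta\ge\frac13\sin^2\theta$. The inequality of arithmetic and geometric means and \eqref{eq:line} give
\[
J\ge|\sin\theta|\sqrt{\tfrac43HD}\ge|\sin\theta|\sqrt{12\rho^2\eta^2HD}\ge\rho|A\sin\theta| .
\]
In case (b), the second expression for $J$ gives
\[
J\ge|\sin\theta|\sqrt{SD}\ge|\sin\theta|\sqrt{15\rho^2\eta\,SD}\ge\rho|A\sin\theta| .
\]

For the bus terms, \eqref{eq:basic}, \eqref{eq:c} and $V_i^*\le2$ yield
\[
b_iu_iz_i-(k_i+B_i^{sh})c_{ii}\le-(1-2\zeta)k_iu_i^2\le-\tfrac25k_iu_i^2 .
\]
Together with $|p_i|\le|u_i|$ and \eqref{eq:id}, this proves \eqref{eq:diss}. Using $|u_id_i|\le k_iu_i^2/5+5d_i^2/(4k_i)$ and integrating gives \eqref{eq:L2}.

Finally, let $d=0$ and let $U(0)$ range over a compact subset of ${\rm int}(\R^n_+)$. Since $\F$ does not increase, all $x_i(t)$ remain in one compact subset of $(-1,\infty)$. There $\F$ lies between two positive multiples of $\|u\|^2$. The gains are bounded below, so \eqref{eq:diss} gives $\dot\F\le-2\lambda\F$ for some $\lambda>0$. This is the required exponential estimate.
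\end{proof}

A band of $\pm10\%$ has $\eta=2/9$, so case (a) applies for $\rho\le3/2$. A band of $\pm5\%$ has $\eta=2/19$, so case (a) applies for $\rho\le19/6$ and case (b) for $\rho\le0.79$. The numerical constants in \eqref{eq:L2} are the same for all networks.

\begin{corollary}\label{cor:per}
If Assumptions~\ref{as:sig} and~\ref{as:band} hold and the signals are $T$-periodic, then \eqref{eq:net} has exactly one positive periodic solution. It has period $T$ and is globally exponentially attracting.
\end{corollary}

\begin{proof}
The shift $V(\cdot+T)$ is a solution, so $\|V((l+1)T)-V(lT)\|$ decays geometrically in $l$. Hence $V(lT)$ converges to a fixed point of the period map. The periodic solution through this point is the limit of $V(\cdot+lT)$ and stays in the band. By Theorem~\ref{th:band} it is globally exponentially attracting, which excludes any other positive periodic solution.
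\end{proof}

\begin{remark}
The function $\F$ does not involve the lines, and \eqref{eq:diss} is proved at each instant separately. Theorem~\ref{th:band} therefore remains valid if the line parameters vary or lines are switched, provided that $0\le G_{ij}\le\rho|B_{ij}|$ and Assumption~\ref{as:band} continue to hold.
\end{remark}

\section{Analysis: The case of unrestricted voltages}\label{sec:gain}

We next drop Assumption~\ref{as:band} and ask which gains guarantee convergence by themselves. Fix an angle bound $\beta\in(0,\pi]$. For each line let $\varphi_{ij}=\arctan(G_{ij}/|B_{ij}|)$ and $\beta_{ij}=\min\{\beta,\varphi_{ij}\}$, and put
\[
\mu_{ij}=|B_{ij}|\cos\beta_{ij}+G_{ij}\sin\beta_{ij}
=\max_{|\theta|\le\beta}\big|\,|B_{ij}|\cos\theta+G_{ij}\sin\theta\,\big| .
\]
All other $\mu_{ij}$, including $\mu_{ii}$, are zero. For a positive vector $\kappa$ define the symmetric matrix
\[
M(\kappa)=\diag\big(\kappa_i+|B_i|\big)-[\mu_{ij}] .
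\]
By the Perron--Frobenius theorem, its smallest eigenvalue has a positive eigenvector.

We begin with the construction which shows that a negative eigenvalue permits two regimes. The buses are released one after another, and each is pushed down to a low voltage after its turn. A bus recovers in time for its next turn if its neighbors supported it meanwhile, but not by its own growth alone.

Let $k_i,b_i>0$ be constants and put $a_i=k_i+|B_i|$. Consider
\begin{equation}\label{eq:relay}
\tau_i\dot V_i=V_i\big(f_i-(a_i+\tilde h_i(t))V_i\big),\qquad f_i=b_i+\sum_{j\ne i}\Psi_{ij}(t)V_j .
\end{equation}

\begin{lemma}\label{lem:relay}
Suppose that $M(k)\not\succeq0$. For every sufficiently large $L$ there are $T>0$, smooth $T$-periodic angles with $|\theta_{ij}|\le\beta$, $T$-periodic functions $h_i\ge0$ with $\sqrt{h_i}$ smooth, and compact boxes $K_0,K_1\subset{\rm int}(\R^n_+)$ with nonempty interiors, such that the following holds. As long as the continuous functions $\tilde h_i$ satisfy $|\tilde h_i-h_i|\le1/L$, the solutions of \eqref{eq:relay} have these properties:
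\begin{itemize}
\item[(i)] if $V(0)\in K_0\cup K_1$, then $V$ stays in a compact subset of ${\rm int}(\R^n_+)$ which does not depend on $\tilde h$ or $V(0)$;
\item[(ii)] if $V(0)\in K_0$, then $V_i\le1/L$ for all $i$;
\item[(iii)] if $V(0)\in K_1$, then $V_1\ge b_1/(2a_1)>2/L$ at some time in each period.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The signals.} Scale the positive eigenvector $\xi$ of $M(k)$ so that
\begin{equation}\label{eq:xi}
\sum_j\mu_{ij}\xi_j\ge a_i\xi_i+2\qquad\text{for all }i .
\end{equation}
Put
\[
\ell_j=\frac{La_j\xi_j}{b_j},\qquad T=\sum_j(\ell_j+3),\qquad R_j=\exp\frac{b_jT+L}{\tau_j}.
\]
Then $T=O(L)$, and $R_j>L^2$ for large $L$. Let $\theta^{(j)}$ be the angle vector with entry $\beta_{ij}$ at each neighbor $i$ of $j$, and zero elsewhere. At these angles $\Psi_{ij}=\mu_{ij}$ for all $i\ne j$.

Starting at time zero, each period is divided into slots $j=1,\dots,n$, read cyclically. Slot $j$ consists of a main part of length $\ell_j$, followed by three unit intervals.
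\begin{itemize}
\item The function $h_j$ is zero on the main part. It rises to $R_j$ on the first unit interval, equals $R_j$ on the second, and falls to $L$ on the third.
\item The function $h_{j+1}$ equals $L$ until the third unit interval, on which it falls to zero. All remaining $h_i$ equal $L$ throughout the slot.
\item The angles equal $\theta^{(j)}$ until the third unit interval, on which they move along a segment to $\theta^{(j+1)}$.
\end{itemize}
The transitions are chosen monotone and such that $\theta$ and $\sqrt{h_i}$ are smooth. All nodal angles lie in $[0,\beta]$, so $|\theta_{ij}|\le\beta$. Call bus $j$ \emph{active} on the main part and the first two unit intervals of its slot. Take
\[
K_0=\prod_i\big[1/(2R_i),\,1/R_i\big],\qquad K_1=[L^{-2},L^{-1}]^n .
\]
Below, $V(0)\in K_0\cup K_1$, and $C$ denotes positive constants independent of $L$, $\tilde h$, $V(0)$ and time.

\emph{Proof of (i).} For large $L$ we have $k_i+\tilde h_i\ge k_i/2$. The estimate \eqref{eq:mass} then gives $V_i\le C$, and so $|f_i|\le C$. The reciprocal of $V_i$ obeys
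\begin{equation}\label{eq:recip}
\tau_i\frac{d}{dt}\frac1{V_i}=-\frac{f_i}{V_i}+a_i+\tilde h_i .
\end{equation}
Integrating over the second unit interval of slot $i$ shows that $V_i\le C/R_i$ when bus $i$ ceases to be active. While $h_i\ge L$, the voltage $V_i$ decreases whenever it exceeds $C/L$. On the unit interval preceding its slot, it grows by at most a bounded factor. Since also $V_i(0)\le1/L$, every inactive bus has $V_i\le C/L$.

At most one bus is active at a time. It follows that
\begin{equation}\label{eq:f}
\begin{aligned}
f_i&\ge b_i-C/L\ge b_i/2&&\text{at all times},\\
f_i&\ge b_i-C/L+\mu_{ij}V_j&&\text{while }j\ne i\text{ is active}.
\end{aligned}
\end{equation}
Hence $V_i\ge\min\{V_i(0),\,b_i/(2(a_i+R_i+1))\}$, which proves (i).

\emph{Proof of (ii).} As long as all voltages are at most $1/L$, we have $\tau_i\frac{d}{dt}\ln V_i\le b_i+C/L$. Every instant comes at most $T$ after an instant at which $V_i\le C/R_i$, namely time zero or the end of an active interval of bus $i$. Thus
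\[
\tau_i\ln V_i\le C-(b_iT+L)+(b_i+C/L)T\le C-L .
\]
For large $L$ this keeps every voltage strictly below $1/L$, so the bound is never reached.

\emph{Proof of (iii).} By \eqref{eq:f}, $V_i$ cannot cross the level $L^{-2}$ downward while $h_i\le L$. Call an occurrence of slot $j$ \emph{good} if $V_j\ge L^{-2}$ at its start. If $V(0)\in K_1$, the first $n$ slots are therefore good.

In a good slot, integrating $\tau_j\frac{d}{dt}\ln V_j=f_j-(a_j+\tilde h_j)V_j$ over the main part gives $a_j\int V_j\ge b_j\ell_j-C\ln L$. That is,
\begin{equation}\label{eq:fire}
\int_{\text{main part}}V_j\,dt\ge L\xi_j-C\ln L .
\end{equation}
At the end of the main part, $1/V_j\le L^2<R_j$. Integrating \eqref{eq:recip} over the three unit intervals then gives $V_j\ge1/(CR_j)$ at the end of the slot.

Suppose that $n$ consecutive slots are good, the first being slot $i$, and that the next occurrence of slot $i$ is not. On the $n-1$ slots in between we have $h_i\le L$, so $V_i<L^{-2}$ throughout them. The integral of $(a_i+\tilde h_i)V_i$ over these slots is thus at most $C$. Their total length is $T-\ell_i-3$. By \eqref{eq:f}, \eqref{eq:fire} and \eqref{eq:xi}, at their end
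\[
\tau_i\ln V_i\ge-(b_iT+L)+b_i(T-\ell_i)+L\sum_j\mu_{ij}\xi_j-C\ln L\ge L-C\ln L>0 .
\]
This contradicts $V_i<L^{-2}$. So all slots are good. By \eqref{eq:fire}, the mean of $V_1$ over the main part of slot $1$ is at least $b_1/(2a_1)$ for large $L$.
\end{proof}

\begin{theorem}\label{th:gain}
Fix the network, the time constants, $\beta\in(0,\pi]$ and a positive vector $\kappa$. The following are equivalent:
\begin{itemize}
\item[(1)] system \eqref{eq:net} is convergent for all signals satisfying Assumption~\ref{as:sig} with $|\theta_{ij}(t)|\le\beta$ on every line and $\inf_tk_i(t)>\kappa_i$ for every $i$;
\item[(2)] $M(\kappa)\succeq0$.
\end{itemize}
If (2) fails, there are smooth periodic signals in this class and two nonempty open sets of positive initial states such that $U(t)-V(t)\not\to0$ whenever $U$ starts in one set and $V$ in the other.
\end{theorem}

\begin{proof}
Assume (2), and take a positive $\xi$ with $M(\kappa)\xi\ge0$ componentwise. We follow \cite{Gop,TA}. For two positive solutions, $w_i=\ln(U_i/V_i)$ has the sign of $u_i=U_i-V_i$ and satisfies $\tau_i\dot w_i=(\Psi u)_i$. Since $|\Psi_{ij}|\le\mu_{ij}$ for $i\ne j$, almost everywhere
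\[
\frac{d}{dt}\sum_i\xi_i\tau_i|w_i|\le-\sum_j\big[(M(\kappa)\xi)_j+(k_j-\kappa_j)\xi_j\big]\,|u_j| .
\]
The brackets are bounded below by a positive constant, so $u$ is integrable on $[0,\infty)$. Its derivative is bounded, and hence $u(t)\to0$.

If (2) fails, choose constants $\bar k_i>\kappa_i$ with $M(\bar k)\not\succeq0$, and any constants $b_i>0$. Apply Lemma~\ref{lem:relay} to these data and set
\[
k_i(t)=\bar k_i+h_i(t),\qquad V_i^*(t)=b_i/k_i(t).
\]
Then \eqref{eq:net} is \eqref{eq:relay} with $\tilde h=h$. The interiors of $K_0$ and $K_1$ are the required sets.
\end{proof}

This construction varies the gains and references. In a larger network, the same effect is produced by the angles alone.

\begin{corollary}\label{cor:const}
Let the gains $k_i$ and references $V_i^*$ be constant. Call an extension a network obtained by attaching to each bus, through a lossless line, one new bus with a constant quadratic droop controller.
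\begin{itemize}
\item[(1)] If $M(k)\succ0$, every extension is convergent for all continuous angle signals with $|\theta_{ij}|\le\beta$ on every line.
\item[(2)] If $M(k)\not\succeq0$, some extension fails to be convergent for a smooth periodic angle signal with $|\theta_{ij}|\le\beta$ on every line.
\end{itemize}
\end{corollary}

\begin{proof}
A lossless line has $\mu_{ij}=|B_{ij}|$ and adds a positive semidefinite Laplacian term to $M$. In case (1), the matrix of the extension is therefore positive definite. It remains so when the gains are lowered slightly, and Theorem~\ref{th:gain} applies.

In case (2), take the signals of Lemma~\ref{lem:relay} with $b_i=k_iV_i^*$. Give each new line the susceptance $-\Lambda$ and the relative angle
\[
\alpha_i(t)=\arcsin\sqrt{h_i(t)/\Lambda},
\]
where $\Lambda\ge4$ is so large that $\alpha_i\le\min\{\beta,\pi/3\}$. The new bus attached to $i$ has no shunt, has reference $V_i^*$, and has gain and time constant both equal to $\varepsilon>0$. Write its voltage as $r_iV_i$. The old buses then obey \eqref{eq:relay} with
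\[
\tilde h_i=\Lambda(1-r_i\cos\alpha_i)=h_i+\Lambda\cos\alpha_i\,(\cos\alpha_i-r_i),
\]
while
\[
\dot r_i=r_i\Big(V_i^*-r_iV_i-\frac{\dot V_i}{V_i}\Big)+\frac{\Lambda}{\varepsilon}\,r_iV_i\,(\cos\alpha_i-r_i).
\]

Start with $V(0)\in K_0\cup K_1$ and inside the tube $|r_i-\cos\alpha_i|\le1/(\Lambda L)$, $i=1,\dots,n$. While the solution is in the tube, $r_i\ge1/4$ and Lemma~\ref{lem:relay} applies. By part (i) of the lemma, the first term of $\dot r_i$ is bounded and $r_iV_i$ is bounded away from zero, independently of $\varepsilon$. The derivative of $\cos\alpha_i$ is also bounded. For small $\varepsilon$, the last term of $\dot r_i$ thus makes $|r_i-\cos\alpha_i|$ strictly decreasing whenever it equals $1/(\Lambda L)$. The solution never leaves the tube, so parts (ii) and (iii) of the lemma hold for all time.
\end{proof}

\begin{remark}\label{rem:coop}
Without shunts, $\mathbf 1^TM(k)\mathbf 1=\sum_ik_i-2\sum_{\text{lines}}(\mu_{ij}-|B_{ij}|)$. If one line is lossy, this is negative for small gains, however small $\beta$ is. For $\beta\le\pi/2-\max\varphi_{ij}$, the matrix $\Psi(t)$ is Metzler with negative definite symmetric part. The network is then cooperative, and each frozen system has a globally attracting positive equilibrium, by the arguments of \cite[Section~5]{JSJ}. Corollary~\ref{cor:const} shows that these properties do not imply convergence. The examples of this section use very large gain pulses or very strong lines, together with deep voltage dips. They identify the worst case and are not models of normal operation.
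\end{remark}

\section{Example: The width of the band}\label{sec:ring}

The following network has identical lines and constant identical gains, and its voltages vary very little. A loop flow gives the voltage errors an oscillatory mode, which a small ripple excites by parametric resonance.

\begin{proposition}\label{pr:ring}
For every sufficiently large $\rho$, there are a ring of eight buses with $R/X$ ratio $\rho$ and smooth periodic signals for which \eqref{eq:net} has an unstable periodic solution. This solution satisfies Assumption~\ref{as:band}(a), except that $\eta\le9/\rho$ takes the place of $\eta\le1/(3\rho)$.
\end{proposition}

\begin{proof}
Number the buses modulo $8$. Take $|B_{i,i+1}|=\tau_i=1$, $G_{i,i+1}=\rho$, $k_i=2/3$ and no shunts. Put $\delta=4/\rho$, $s=\sqrt2\,\rho t$ and $\psi_i=2(-1)^i\delta\cos2s$, and define
\[
\theta_i=-\frac{i\pi}4+\frac{\psi_i}2,\qquad V_i=1+(-1)^i\delta\sin2s .
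\]
Then $\theta_{i,i+1}=\pi/4+\psi_i$, $\dot V_i=\sqrt2\,\rho\psi_i$ and $V_{i-1}=V_{i+1}$. Moreover,
\begin{align*}
\Psi_{i,i+1}+\Psi_{i,i-1}&=\sqrt2\,(\cos\psi_i+\rho\sin\psi_i),\\
\Psi_{i,i+1}-\Psi_{i,i-1}&=\sqrt2\,(\rho\cos\psi_i-\sin\psi_i).
\end{align*}
So $V$ solves \eqref{eq:net} for the periodic references
\[
V_i^*=\frac32\Big[\frac{\dot V_i}{V_i}+\frac83V_i-\sqrt2\,(\cos\psi_i+\rho\sin\psi_i)V_{i+1}\Big]=4-\frac3{\sqrt2}+O(\delta).
\]
Let $V_0=1-\delta$, and note that $4-3/\sqrt2\in(1.87,1.88)$. For large $\rho$ we have $0<V_i^*\le2V_0$ and $|\theta_{i,i+1}|\le\pi/3$. The band has $\eta=8/(\rho-4)\le9/\rho\le1/4$.

In the coordinates $\ln V_i$, the variational equation is $\dot w=\Psi\diag(V)w$. It preserves the plane $w_{i+2}=-w_i$, on which it reads
\[
\dot w_i=-\tfrac83V_iw_i+(\Psi_{i,i+1}-\Psi_{i,i-1})V_{i+1}w_{i+1}.
\]
Up to coefficients of order $\delta^2$, this is
\[
\frac{dw_0}{ds}=(1-\delta\sin2s)\,w_1-\frac{\sqrt2}3\delta w_0,\qquad
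\frac{dw_1}{ds}=-(1+\delta\sin2s)\,w_0-\frac{\sqrt2}3\delta w_1 .
\]
With $\mathrm j=\sqrt{-1}$, the variable $v=e^{\mathrm js}(w_0+\mathrm jw_1)$ satisfies
\[
\frac{dv}{ds}=-\delta\Big(\frac{\sqrt2}3v+\mathrm j\,e^{2\mathrm js}\sin(2s)\,\bar v\Big)+O(\delta^2|v|).
\]
The mean of $\mathrm je^{2\mathrm js}\sin2s$ is $-1/2$. The monodromy map over $0\le s\le2\pi$ is therefore
\[
v\mapsto v+2\pi\delta\Big(\frac{\bar v}2-\frac{\sqrt2}3v\Big)+O(\delta^2|v|).
\]
As a real linear map it has an eigenvalue $1+2\pi\delta(\frac12-\frac{\sqrt2}3)+O(\delta^2)$. This exceeds $1$ for small $\delta$, so $V$ is unstable.
\end{proof}

\begin{remark}
Take the same ring with $\delta=1/(7\rho)$. For large $\rho$, Assumption~\ref{as:band}(a) holds, and $V$ is globally exponentially attracting. Here $|\Psi_{i,i\pm1}|$ is of order $\rho$ while $|\Psi_{ii}|=8/3$, so no choice of weights makes $\Psi$ diagonally dominant. Theorem~\ref{th:band} thus applies to networks which violate the classical criterion by an arbitrarily large factor.
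\end{remark}

\section{Conclusions}\label{sec:con}

For lossy quadratic droop networks driven by given angles, we have proved that one solution satisfying the band conditions of Assumption~\ref{as:band} attracts all positive solutions, without large gains or slow signals. For relative angles up to $\pi/3$ and large $\rho$, the largest admissible relative width of the band lies between $1/(3\rho)$ and $9/\rho$; we have not determined the best constant. Without a band, $M(\kappa)\succeq0$ is the exact condition for convergence under all signals with the prescribed angle and gain bounds. These results concern the voltage dynamics and do not establish synchronization of the angles. A natural next step is to combine the disturbance estimate \eqref{eq:L2} with a model of the frequency controllers.

\end{document}
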